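# Worst-case Error Exponents for Distributed Bayesian Estimation over Observation-dependent, Uniformly Connected Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*— This work determines how fast distributed Bayesian estimation by geometric averaging rejects false parameter values when the network reacts to the data. Observations are independent across agents and i.i.d. in time. The weights are chosen causally from any given class of row-stochastic, uniformly strongly connected sequences with positive diagonals and nonzero weights bounded away from zero. Under semicontinuity and envelope conditions, we prove a large deviation bound on the estimated density ratio that is uniform over a compact parameter set. With finite exponential moments of all orders and positive priors, a matching lower bound identifies the worst-case exponent, as a limit superior and at all but countably many thresholds. The formula combines a set of measures determined by the network class with an optimal transport function determined by the sensors. For a prescribed network, it strengthens the pointwise bound of Paritosh, Atanasov and Martínez. For classes using countably many matrices, exponential decay survives feedback in all such models exactly when the absolute probability sequence can be predicted online with sublinear error. A packet-loss example is solved explicitly.**

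***Index Terms*— Sensor networks, Distributed estimation, Large deviations, Optimal transport**

## I. Introduction

Sensors that move, save energy or compete for a channel choose their neighbors on the basis of what they have measured. Their communication graph is then correlated with their measurement noise. An error bound derived for a graph sequence fixed in advance need not hold for such a system, even if every realized sequence is well connected.

Consider agents that estimate a parameter $x_\star$ by pooling their neighbors' densities geometrically and multiplying by a private likelihood. For finitely many hypotheses, Nedić et al. [10] prove exponential convergence on time-varying digraphs with bounded log-likelihood ratios. Lalitha et al. [8] obtain a large deviation principle on static networks, and Bajović [3] studies random networks independent of the data. For continuous parameters, [11], [14] and [16] give concentration, convergence and asymptotic normality results under doubly stochastic weights.

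The closest result is Theorem 1 of Paritosh, Atanasov and Martínez [13]. It treats a prescribed, uniformly connected row-stochastic sequence and log-likelihood ratios with finite moment generating functions (mgfs). For each fixed false $x$, the ratio of the estimated densities at $x$ and $x_\star$ is exponentially small outside an event of exponentially small probability. The bound is pointwise in $x$, its exponent is not shown to be tight, and its proof needs weights independent of the data.

Less is known about dependent weights. Morral et al. [9] allow them in distributed stochastic approximation, under a Markov model, and characterize the limit points and Gaussian fluctuations. Oukaci et al. [12] rewrite nonlinear pooling over finitely many hypotheses as log-linear pooling with adapted weights, and bound almost sure rates. Neither gives error exponents.

*Statement of contributions:* We analyze the algorithm of [13] over all networks that depend causally on the observations and whose paths lie in an arbitrary class satisfying Assumption 1.

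1. Theorem 1 gives an error exponent uniformly over a compact parameter set, under an envelope condition, and identifies the thresholds at which it is positive. If all exponential moments are finite and the priors are positive, it is the exact worst-case exponent outside a countable set of thresholds.
2. Corollary 1 contains the bound of [13] as the case of one sequence and one hypothesis. There, finite divergences replace the mgf assumption.
3. Proposition 1 bounds the effect of feedback from both sides. For classes using countably many matrices, Corollaries 1 and 2 show that online predictability of the absolute probability sequence is sufficient for exponential decay, and necessary in models with nonzero scores and finite mgfs.

Several tools are borrowed. The covering of the parameter set goes back to Wald [15], and conditioning on the rare event to Csiszár [5]. Our cumulant function has the dual transport-entropy form of Bobkov and Götze [4]. Stepwise couplings are the subject of causal transport [2], and sums of conditional maximal correlations appear in De Meyer [6]. The minimax step in Proposition 1 is standard in online learning [1].

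## II. Problem Formulation

There are $n\ge2$ agents. At time $t\ge1$ they communicate with weights $A_t$, where $A_{t,ij}>0$ means that agent $i$ receives from agent $j$. Fix $\eta>0$, an integer $C\ge1$, and a nonempty class $\Sigma$ of matrix sequences.

**Assumption 1.** *Every sequence in $\Sigma$ satisfies, for all $t$:*

1.1 *(Row stochastic weights) $A_t$ is row-stochastic with positive diagonal, and its positive entries are at least $\eta$.*

1.2 *(C-connectivity) The union of the graphs of $A_t,\dots,A_{t+C-1}$ is strongly connected.*

The class may be a single sequence, or it may encode dwell times, loss budgets or other constraints.

The parameter $x_\star$ lies in a subset $\mathcal X$ of a Euclidean space. Agent $j$ has a jointly Borel likelihood $q_j(z|x)$. Write
$$H_j(x)=\mathrm{KL}\big(q_j(\cdot|x_\star)\,\|\,q_j(\cdot|x)\big),\qquad \mathcal X_\star=\{x:H(x)=0\},$$
where $H=(H_1,\dots,H_n)^\top$. Let $q_\star$ be the product law with marginals $q_j(\cdot|x_\star)$. Probability spaces are completed, so the suprema over $x$ below are measurable.

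**Assumption 2** (Causal network)**.** *There is a filtration $(\mathcal F_t)$ such that the observation $z_t=(z_{1,t},\dots,z_{n,t})$ is $\mathcal F_t$-measurable, independent of $\mathcal F_{t-1}$, and has law $q_\star$. The matrix $A_t$ is $\mathcal F_{t-1}$-measurable, and $(A_t)\in\Sigma$.*

We call this a *causal network in $\Sigma$*. Its weights may use all earlier observations and extra randomness.

**Problem 1.** *Over all causal networks in $\Sigma$, how fast does each agent reject a set of false parameter values, and with what error exponent?*

## III. Distributed Estimation with Observation-dependent Weights

The agents run the update of [13] with a constant $\alpha>0$:
$$p_{i,t}(x)\propto q_i(z_{i,t}|x)^\alpha\prod_{j=1}^n p_{j,t-1}(x)^{A_{t,ij}}.\tag{1}$$
We take the right-hand side to be integrable. Only the following ratios matter:
$$r_{i,t}(x)=\log\frac{p_{i,t}(x)}{p_{i,t}(x_\star)},\qquad g_{j,t}(x)=\log\frac{q_j(z_{j,t}|x)}{q_j(z_{j,t}|x_\star)}.$$
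Let $A_{t:k}=A_t\cdots A_k$, with the empty product equal to the identity. Let $w_k^\top$ be row $i$ of $A_{t:k+1}$. Stacking over agents and iterating (1) gives
$$r_{i,t}(x)=[A_{t:1}r_0(x)]_i+\alpha\sum_{k=1}^t w_k^\top g_k(x).\tag{2}$$
Without a time index, $g(x)$ denotes the vector of log-likelihood ratios at a generic $z\sim q_\star$, so $\mathbb E g(x)=-H(x)$. Fix a nonempty compact set $K\subseteq\mathcal X$.

**Assumption 3** (Priors)**.** *The priors are deterministic, positive and finite at $x_\star$, and bounded on $K$.*

**Assumption 4** (Envelope)**.** *On $K$, each $q_j(z|\cdot)$ is upper semicontinuous and $H$ is finite. The envelope $G=\max_j\sup_{x\in K}g_j(x)^+$ satisfies*
$$\beta:=\sup\{b:\mathbb Ee^{bG}<\infty\}>0.$$

For $K=\{x\}$ this asks only that $H(x)$ be finite, because $\mathbb Ee^{g_j(x)}\le1$. Lower bounds use one more assumption.

**Assumption 5** (Finite mgfs)**.** *We have $\beta=\infty$. At every $x\in K$, the priors are positive and each $g_j(x)$ has a finite mgf on $\mathbb R$.*

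Set
$$B=(n-1)C,\qquad\delta=\eta^B,\qquad\tau_s=(1-n\delta)^{\lfloor s/B\rfloor},\qquad\Gamma=\sum_{s\ge0}\tau_s=\frac{B}{n\delta}.$$
Let $\Delta$ be the set of stochastic vectors with all entries at least $\delta$. The next lemma is standard.

**Lemma 1** (Contraction)**.** *Every sequence in $\Sigma$ has an absolute probability sequence $\phi(k)\in\Delta$, satisfying $\phi(k)^\top=\phi(t)^\top A_{t:k+1}$ for $t\ge k$. Every row of $A_{t:k+1}$ is within $2\tau_{t-k}$ of $\phi(k)^\top$ in $\ell_1$. If $y^\top\mathbf 1=0$, then $|y^\top A_{t:k+1}|_1\le\tau_{t-k}|y|_1$.*

*Proof.* As $t$ increases, the support of a column of $A_{t:k+1}$ never shrinks, and it grows every $C$ steps until it is full. A product of $B$ consecutive matrices therefore has all entries at least $\delta$. Subtracting $\delta\mathbf 1\mathbf 1^\top$ leaves a nonnegative matrix with row sums $1-n\delta$, which proves the last claim. The convex hulls of the rows of $A_{t:k+1}$ are nested, lie in $\Delta$ once $t\ge k+B$, and have diameter at most $2\tau_{t-k}$. Their common point is $\phi(k)$. ∎

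The weight $\phi(k)$ of $z_k$ depends on $A_{k+1},A_{k+2},\dots$, all of which are chosen after $z_k$ is seen. The following definition records the freedom this leaves to the network. We write $\mathcal P(\cdot)$ for probability measures with the weak topology and $\langle v\rangle$ for the point mass at $v$.

**Definition 1** (Profiles)**.** *A schedule is a random sequence $(A_t)\in\Sigma$ on a filtered probability space, with filtration $(\mathcal H_k)$, such that $A_{k+1}$ is $\mathcal H_k$-measurable. Put*
$$m_k=\mathbb E[\phi(k)|\mathcal H_k],\qquad\rho_k=\mathrm{Law}(m_k|\mathcal H_{k-1}),\qquad\Pi_t=\frac1t\sum_{k=1}^t\langle\rho_k\rangle.$$
*A measure $\Pi\in\mathcal P(\mathcal P(\Delta))$ is a profile of $\Sigma$ if every neighborhood $O$ of $\Pi$ satisfies*
$$\limsup_{t\to\infty}\ \sup_{\text{schedules}}\mathbb P(\Pi_t\in O)>0.$$

The set $\mathcal T$ of profiles depends only on $\Sigma$. It is closed, hence compact. Covering the complement of an open set $\mathcal O\supseteq\mathcal T$ by finitely many neighborhoods that violate the definition gives
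$$\sup_{\text{schedules}}\mathbb P(\Pi_t\notin\mathcal O)\to0.\tag{3}$$
In particular, $\mathcal T$ is nonempty.

**Lemma 2.** *For any schedule and any $\mathcal H_k$-measurable vectors $X_k$ with $\mathbb E|X_k|_\infty^2\le M^2$,*
$$\mathbb E\Big(\sum_{k=1}^t(\phi(k)-m_k)^\top X_k\Big)^2\le8\Gamma M^2t.$$

*Proof.* The summands $\zeta_k$ satisfy $|\zeta_k|\le2|X_k|_\infty$ and $\mathbb E[\zeta_k|\mathcal H_k]=0$. For $k<l$, replace $\phi(k)$ in $\zeta_k$ by the first row of $A_{l:k+1}$. The result is $\mathcal H_l$-measurable, hence orthogonal to $\zeta_l$, and it differs from $\zeta_k$ by at most $2\tau_{l-k}|X_k|_\infty$. Thus $|\mathbb E\zeta_k\zeta_l|\le4\tau_{l-k}M^2$, which also holds for $k=l$. Sum over all pairs. ∎

## IV. Large Deviation Analysis

For a continuous $h:\Delta\to\mathbb R$, let $h^*(y)=\max_{m\in\Delta}\{m^\top y-h(m)\}$. For $\rho\in\mathcal P(\Delta)$ and $0<b<\beta$, define
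$$\Lambda_x(b,\rho)=\inf_h\Big\{b\int h\,d\rho+\log\mathbb Ee^{bh^*(g(x))}\Big\},\tag{4}$$
$$D_x(\rho)=\inf_h\Big\{\int h\,d\rho+\mathbb Eh^*(g(x))\Big\}.\tag{5}$$
Both are bounded, concave and upper semicontinuous in $\rho$. The second is the Kantorovich dual of maximizing $\mathbb E[m^\top g(x)]$ over couplings of $m\sim\rho$ and $z\sim q_\star$.

At point masses they reduce to familiar quantities:
$$\Lambda_x(b,\langle v\rangle)=\log\mathbb Ee^{bv^\top g(x)},\qquad D_x(\langle v\rangle)=-v^\top H(x).\tag{6}$$
Indeed, $h^*(g)\ge v^\top g-h(v)$ for every $h$, and for $h=N|\cdot-v|_1$ the variable $h^*(g)$ decreases to $v^\top g$ as $N\to\infty$.

We first describe $\Lambda$ through changes of measure. A *kernel* is a finite sum $\kappa(m,z)=\sum_l\theta_l(m)\kappa_l(z)$. Here $(\theta_l)$ is a continuous partition of unity on $\Delta$, and the $\kappa_l$ are probability densities with respect to $q_\star$, bounded above and away from zero. With $\bar\kappa=\int\kappa(m,\cdot)\rho(dm)$, its gain and cost are
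$$\gamma(\kappa,\rho)=\int\mathbb E[\kappa(m,z)\,m^\top g(x)]\,\rho(dm),\qquad e(\kappa,\rho)=\mathbb E[\bar\kappa\log\bar\kappa].$$
Both are continuous in $\rho$. Kernels form a convex set, on which $\gamma$ is affine and $e$ is convex and nonnegative. We use Gibbs' inequality: for a density $f$,
$$\mathbb E[fX]-\mathbb E[f\log f]\le\log\mathbb Ee^X,$$
with equality for $f\propto e^X$.

**Lemma 3** (Duality)**.** *Under Assumptions 4 and 5, $\Lambda_x(b,\rho)=\sup_\kappa\{b\gamma(\kappa,\rho)-e(\kappa,\rho)\}$ for all $b>0$.*

*Proof.* Write $g=g(x)$ and $|g|=|g|_\infty$. The inequality "$\ge$" follows from $m^\top g\le h(m)+h^*(g)$ and Gibbs' inequality.

For the converse, fix $\epsilon\in(0,1)$. Choose a partition of unity $(\theta_l)$ and points $v_l\in\Delta$ with $|m-v_l|_1\le\epsilon$ on the support of $\theta_l$. Put
$$\pi_l=\int\theta_l\,d\rho,\qquad\mathcal L=\{l:\pi_l>0\},\qquad\psi_l=v_l^\top g+\epsilon|g|.$$
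For a positive probability vector $\pi'$ on $\mathcal L$, let
$$V(\pi')=\sup\Big\{b\sum_{l\in\mathcal L}\mathbb E[f_l\psi_l]-\mathbb E[f\log f]\Big\},\qquad f=\sum_{l\in\mathcal L}f_l,$$
where the $f_l$ are bounded above and away from zero and $\mathbb Ef_l=\pi_l'$. The function $V$ is finite and concave, so it has a supergradient $(bh_l)$ at $\pi$. Hence
$$V(\pi)-b\sum_{\mathcal L}\pi_lh_l\ \ge\ \sup_{\pi'}\Big\{V(\pi')-b\sum_{\mathcal L}\pi_l'h_l\Big\}\ \ge\ \log\mathbb E\exp\Big(b\max_{\mathcal L}(\psi_l-h_l)\Big).$$
For the last step, take $f$ proportional to the exponential, assign it to a maximizing index, and approximate each $f_l$ by $\min(f_l,N)+1/N$, renormalized.

Set $h_l=R$ for $l\notin\mathcal L$, and $h=\sum_l\theta_lh_l$. Then $\int h\,d\rho=\sum_{\mathcal L}\pi_lh_l$ and $h^*(g)\le\max_l(\psi_l-h_l)$. Letting $R\to\infty$ gives $\Lambda_x(b,\rho)\le V(\pi)$.

Take $(f_l)$ within $\epsilon$ of attaining $V(\pi)$. Put $\kappa_l=f_l/\pi_l$ on $\mathcal L$ and $\kappa_l=1$ elsewhere. The resulting kernel has $\bar\kappa=f$ and
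$$b\gamma-e\ge V(\pi)-\epsilon-2b\epsilon\,\mathbb E[f|g|].$$
It remains to bound $\mathbb E[f|g|]$ independently of $\epsilon$. Near-optimality gives $2b\,\mathbb E[f|g|]-e\ge-b\,\mathbb E|g|-1$. Gibbs' inequality gives $(2b+1)\mathbb E[f|g|]-e\le\log\mathbb Ee^{(2b+1)|g|}$. Subtracting yields the bound, and we let $\epsilon\to0$. ∎

For a continuous threshold $a:K\to\mathbb R$, define the *drift* and the *exponent*
$$d(x)=\max_{\Pi\in\mathcal T}\int D_x\,d\Pi,\qquad I(a)=\inf_{\Pi\in\mathcal T,\ x\in K}\ \sup_{0<b<\beta}\Big\{a(x)b-\int\Lambda_x(b,\rho)\,\Pi(d\rho)\Big\}.\tag{7}$$
The worst-case error probability of agent $i$ is
$$P_t(a)=\sup_{\text{causal networks in }\Sigma}\mathbb P\Big(\exists x\in K:\ \frac{p_{i,t}(x)}{p_{i,t}(x_\star)}\ge e^{\alpha a(x)t}\Big).$$

**Theorem 1.** *Let Assumptions 1–4 hold. For every agent $i$ and every continuous $a:K\to\mathbb R$:*

1) $\displaystyle\limsup_{t\to\infty}\tfrac1t\log P_t(a)\le-I(a)$.

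2) *$I(a)>0$ if and only if $a(x)>d(x)$ for all $x\in K$.*

3) *If Assumption 5 also holds, then* $\displaystyle\limsup_{t\to\infty}\tfrac1t\log P_t(a)\ge-\lim_{\epsilon\downarrow0}I(a+\epsilon)$.

*Since $I(a+c)$ is monotone in the constant $c$, under Assumption 5 equality holds in 1) at $a+c$ for all but countably many $c$.*

*Proof.* Replace $g(x)$ by $g(x)-a(x)\mathbf 1$ and $G$ by $G+\max_K|a|$. This subtracts $\alpha a(x)t$ from (2), $ba(x)$ from $\Lambda_x$, and $a(x)$ from $D_x$. It preserves semicontinuity, the moment conditions and Lemma 3. We may therefore take $a=0$. Put
$$J(\Pi,x)=\sup_{0<b<\beta}\Big\{-\int\Lambda_x(b,\rho)\,\Pi(d\rho)\Big\}.$$
Taking $h=0$ and $b\downarrow0$ shows that $J\ge0$.

*Step 1: Local majorants.* For $x\in K$ and $M\in\mathbb N$, let $U=\{y\in K:\|y-x\|<1/M\}$ and
$$Y_j=\max\Big\{\sup_{y\in U}g_j(y),\ G-M\Big\}.$$
Then $g(y)\le Y$ for $y\in U$, and $|Y-G\mathbf 1|_\infty\le M$. By semicontinuity, $Y\downarrow g(x)$ as $M\to\infty$. Fix a dense sequence $h^{(1)},h^{(2)},\dots$ in $C(\Delta)$. Write $\ell(h)=\log\mathbb Ee^{bh^*(Y)}$ and
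$$\lambda(\rho)=\min_{s\le M}\Big\{b\int h^{(s)}d\rho+\ell(h^{(s)})\Big\}.\tag{8}$$
This function is continuous and majorizes $\Lambda_y(b,\cdot)$ for every $y\in U$. By dominated convergence, it decreases to $\Lambda_x(b,\cdot)$ as $M\to\infty$.

Consequently, if $J(\Pi,x)>I'$, we can choose $b$ and $M$ so that $\Pi$ lies in the open set
$$O=\Big\{\Pi':\int\lambda\,d\Pi'<-I'\Big\}.$$
Then $J>I'$ on $O\times U$. Thus $J$ is lower semicontinuous and attains its minimum $I(0)$ on $\mathcal T\times K$.

*Step 2: Proof of 2).* As $b\downarrow0$, the quantity $b^{-1}\log\mathbb Ee^{bh^*(g(x))}$ decreases to $\mathbb Eh^*(g(x))$. Hence $\Lambda_x(b,\rho)/b\downarrow D_x(\rho)$. By monotone convergence, $J(\Pi,x)>0$ exactly when $\int D_x\,d\Pi<0$. Since the minimum of $J$ is attained, 2) follows.

*Step 3: Proof of 1).* Fix $I'<I(0)$. Cover $\mathcal T\times K$ by finitely many sets $O_l\times U_l$, $l\le L$, from Step 1, each with its own $b,M,Y,\ell,\lambda$. The set $\mathcal O$ of all $\Pi$ for which these sets cover $\{\Pi\}\times K$ is open and contains $\mathcal T$.

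Take any causal network and let $E=\{\exists y\in K:r_{i,t}(y)\ge0\}$. Suppose $\mathbb P(E)>0$, and put $\mathbb Q=\mathbb P(\cdot|E)$. Under $\mathbb Q$, the network with filtration $(\mathcal F_k)$ is a schedule. Form $m_k,\rho_k,\Pi_t$ **under $\mathbb Q$**, choosing adapted versions that are defined everywhere. For each $l$, let $h_k$ be the first minimizer in (8) at $\rho_k$. It is $\mathcal F_{k-1}$-measurable. Write $Y_k$ and $G_k$ for the values at $z_k$.

With $\mathbb Q$-probability tending to one, uniformly over networks, we have $\Pi_t\in\mathcal O$ and, for every $l$,
$$\Big|\sum_{k\le t}(\phi(k)-m_k)^\top Y_k\Big|\le t^{2/3},\qquad\Big|\sum_{k\le t}\Big(h_k(m_k)-\int h_k\,d\rho_k\Big)\Big|\le t^{2/3}.$$
The first claim is (3). The second is Lemma 2 with $X_k=Y_k-G_k\mathbf 1$. The third sum has bounded martingale differences under $\mathbb Q$. Let $E'$ be the part of $E$ where all three hold. For large $t$, $\mathbb P(E')\ge\mathbb P(E)/2$.

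On $E'$, choose $y$ with $r_{i,t}(y)\ge0$, and then $l$ with $(\Pi_t,y)\in O_l\times U_l$. Lemma 1 gives $|\sum_k(w_k-\phi(k))^\top Y_k|\le2\Gamma M$. By (2) and Assumption 3,
$$0\le\sum_{k\le t}m_k^\top Y_k+O(t^{2/3})\le\sum_{k\le t}\Big(\int h_k\,d\rho_k+h_k^*(Y_k)\Big)+O(t^{2/3}).$$
It follows that
$$W_l:=\sum_{k\le t}\big(bh_k^*(Y_k)-\ell(h_k)\big)\ge-t\int\lambda\,d\Pi_t-O(t^{2/3})\ge tI'-O(t^{2/3}).$$
Under the **original** measure $\mathbb P$, the observation $z_k$ is independent of $\mathcal F_{k-1}$, so $\mathbb Ee^{W_l}=1$. Markov's inequality and a union bound give
$$\mathbb P(E)\le2L\exp\big(-tI'+O(t^{2/3})\big).$$
The constants do not depend on the network. Let $I'\uparrow I(0)$.

*Step 4: Choosing a change of measure.* Now let Assumption 5 hold. Fix $\epsilon>0$ and $(\Pi,x)\in\mathcal T\times K$. Put
$$F(b)=\int\Lambda_x(b,\rho)\,\Pi(d\rho),\qquad J_\epsilon=\sup_{b>0}\{\epsilon b-F(b)\}\ge0,$$
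and suppose $J_\epsilon<\infty$.

A *plan* is a map $\rho\mapsto\kappa^\rho=\sum_s\vartheta_s(\rho)\kappa^{(s)}$, with finitely many kernels $\kappa^{(s)}$ and a continuous partition of unity $(\vartheta_s)$ on $\mathcal P(\Delta)$. Its gain $\gamma(\rho)=\gamma(\kappa^\rho,\rho)$ and cost $e(\rho)=e(\kappa^\rho,\rho)$ are continuous. For every $b>0$,
$$\sup_{\text{plans}}\int(b\gamma-e)\,d\Pi\ge F(b).\tag{9}$$
To see this, use Lemma 3 to choose a nearly optimal kernel at each $\rho$. It remains nearly optimal nearby, because its value is continuous and $\Lambda_x(b,\cdot)$ is upper semicontinuous. Take a finite subcover and a subordinate partition of unity, and use the concavity of $b\gamma-e$ in the kernel.

We claim that some plan satisfies
$$\int\gamma\,d\Pi>0,\qquad\int e\,d\Pi<J_\epsilon+\epsilon.\tag{10}$$
The pairs $(y,s)$ with $y\le\int\gamma\,d\Pi$ and $s\ge\int e\,d\Pi$ for some plan form a convex set. If (10) always fails, separate this set from the quadrant $\{y>0,\ s<J_\epsilon+\epsilon\}$. We obtain $b\ge0$ and $\theta\in\{0,1\}$, not both zero, such that every plan satisfies
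$$\int(b\gamma-\theta e)\,d\Pi\le-\theta(J_\epsilon+\epsilon).$$
Each case is impossible:

- If $\theta=0$, then (9) gives $F\le0$, so $J_\epsilon=\infty$.
- If $\theta=1$ and $b=0$, the plan $\kappa\equiv1$, which has zero cost, violates the inequality.
- If $\theta=1$ and $b>0$, then (9) gives $-F(b)\ge J_\epsilon+\epsilon$, contrary to the definition of $J_\epsilon$.

*Step 5: Proof of 3).* Fix a plan satisfying (10). There are $\epsilon'>0$ and a neighborhood $O$ of $\Pi$ on which the mean gain exceeds $\epsilon'$ and the mean cost is below $J_\epsilon+\epsilon$. Since $\Pi$ is a profile, there is $c_0>0$ such that, for infinitely many $t$, some schedule has $\Pi_t\in O$ with probability at least $c_0$.

Fix such a $t$ and schedule. Adjoin independent observations of law $q_\star$, and call the product measure $\mathbb P_0$. Let $\mathcal F_k=\mathcal H_k\vee\sigma(z_1,\dots,z_k)$. Write $\kappa_k=\kappa^{\rho_k}$ and $\bar\kappa_k=\int\kappa_k(m,\cdot)\rho_k(dm)$, and define
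$$\frac{d\mathbb P}{d\mathbb P_0}=\prod_{k\le t}\frac{\kappa_k(m_k,z_k)}{\bar\kappa_k(z_k)},\qquad\frac{d\mathbb Q}{d\mathbb P_0}=\prod_{k\le t}\kappa_k(m_k,z_k).$$
For each fixed $z$, the ratio $\kappa_k(m_k,z)/\bar\kappa_k(z)$ has $\mathbb P_0$-conditional mean one given $\mathcal F_{k-1}$. So $\mathbb P$ is a probability measure under which $z_k$ is independent of $\mathcal F_{k-1}$ with law $q_\star$. Under $\mathbb P$ we thus have a causal network in $\Sigma$.

Under $\mathbb Q$, the schedule keeps its original law. Given the schedule's whole filtration, $z_1,\dots,z_t$ are independent with the $\mathcal H_k$-measurable densities $\kappa_k(m_k,\cdot)$. Therefore $\mathbb E_{\mathbb Q}[\phi(k)|\mathcal F_k]=m_k$, and
$$\mathbb E_{\mathbb Q}[m_k^\top g_k(x)|\mathcal F_{k-1}]=\gamma(\rho_k),\qquad\mathbb E_{\mathbb Q}[\log\bar\kappa_k(z_k)|\mathcal F_{k-1}]=e(\rho_k).$$
The kernels are bounded above and away from zero, so these variables and $g_k(x)$ have uniformly bounded second moments. Lemmas 1 and 2 and the orthogonality of martingale differences now give
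$$\frac{r_{i,t}(x)}{\alpha}=t\int\gamma\,d\Pi_t+O(\sqrt t),\qquad\log\frac{d\mathbb Q}{d\mathbb P}=t\int e\,d\Pi_t+O(\sqrt t),$$
with errors measured in $L^1(\mathbb Q)$.

For large $t$ in our subsequence, it follows that $r_{i,t}(x)\ge0$ and $d\mathbb Q/d\mathbb P\le e^{t(J_\epsilon+2\epsilon)}$ hold together with $\mathbb Q$-probability at least $c_0/2$. Hence
$$P_t(0)\ge\frac{c_0}{2}e^{-t(J_\epsilon+2\epsilon)}.$$
The infimum of $J_\epsilon$ over $(\Pi,x)$ is $I(\epsilon)$. Letting $\epsilon\downarrow0$ proves 3). ∎

**Remark 1.** *A single causal network attains $\limsup t^{-1}\log P_t(a)$. Choose times $t_l\ge l^2$ and networks that approach this value at those times, and select the $l$-th network at time zero with probability $2^{-l}$. In particular, under Assumption 5, if $a(x)<d(x)$ for some $x\in K$, then one network has an error probability that does not decay exponentially.*

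We next relate the drift to a prediction problem. Let $\bar\rho$ be the mean of $\rho$, and define
$$S(\rho)=\int|m-\bar\rho|_1\,\rho(dm),\qquad\sigma=\max_{\Pi\in\mathcal T}\int S\,d\Pi.$$
A *predictor* is a family of Borel maps $\hat\phi_k(A_1,\dots,A_k)\in\Delta$. Set
$$U_t=\inf_{\hat\phi}\ \sup_{(A_k)\in\Sigma}\ \sum_{k\le t}|\phi(k)-\hat\phi_k|_1,\qquad u=\limsup_{t\to\infty}\frac{U_t}{t}.$$
For example, $u=0$ for any single sequence, and for any class of doubly stochastic sequences.

**Proposition 1.** *Let Assumption 1 hold. Then $\sigma\le2u$. If only countably many matrices occur in $\Sigma$, then also $u\le\Gamma\sigma$. If $H(x)$ is finite and $\xi=g(x)+H(x)$, then for every $M\ge0$,*
$$\frac{\sigma}{4n}\min_j\mathbb E|\xi_j|-|H(x)|_\infty\ \le\ d(x)\ \le\ M\sigma+2\,\mathbb E(|\xi|_\infty-M)^+-\delta|H(x)|_1.\tag{11}$$

*Proof.* Take any schedule, and a predictor with worst-case error at most $U_t+1$. The triangle inequality gives
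$$S(\rho_k)\le2\,\mathbb E\big[|m_k-\hat\phi_k|_1\,\big|\,\mathcal H_{k-1}\big].$$
Removing the conditional expectations changes the sum over $k\le t$ by $O(\sqrt t)$ in $L^2$. Let $X_k$ be the sign vector of $m_k-\hat\phi_k$. By Lemma 2, up to another such error,
$$\sum_{k\le t}|m_k-\hat\phi_k|_1=\sum_{k\le t}(\phi(k)-\hat\phi_k)^\top X_k\le U_t+1.$$
Since $S$ is continuous, no profile has $\int S\,d\Pi>2u$.

For the reverse bound, Lemma 1 shows that for $s\ge k$,
$$\mathbb E[\phi(k)|\mathcal H_s]^\top-\mathbb E[\phi(k)|\mathcal H_{s-1}]^\top=(m_s-\bar\rho_s)^\top A_{s:k+1}.$$
This has expected $\ell_1$ norm at most $\tau_{s-k}\mathbb ES(\rho_s)$. Sum over $s\ge k$ and $k\le t$, and apply (3). Uniformly over schedules,
$$\sum_{k\le t}\mathbb E|\phi(k)-\bar\rho_k|_1\le\Gamma\sum_{s\le t}\mathbb ES(\rho_s)+O(1)\le\Gamma\sigma t+o(t).\tag{12}$$

With countably many matrices, the predictors form a compact convex product of copies of $\Delta$. Fan's theorem [7] permits exchanging $\min$ and $\sup$ for a function that is continuous and convex on a compact convex set in one variable, and affine on a convex set in the other. Apply it to predictors and finitely supported laws on $\Sigma$. It gives a law under which every predictor has expected error at least $U_t-1$. With $\mathcal H_k=\sigma(A_1,\dots,A_{k+1})$, this law is a schedule and $\bar\rho_k$ is a predictor. So (12) gives $u\le\Gamma\sigma$.

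For the upper bound in (11), take $h(m)=-m^\top H(x)+M|m-\bar\rho|_1$ in (5). Then
$$h^*(g(x))\le\bar\rho^\top\xi+2(|\xi|_\infty-M)^+.$$
Use $\mathbb E\xi=0$ and $\bar\rho^\top H(x)\ge\delta|H(x)|_1$, and integrate against a profile.

For the lower bound, choose $j$ with $\int|m_j-\bar\rho_j|\,d\rho\ge S(\rho)/n$. Let $\theta(m)$ and $\chi(z)$ be the functions $\frac12\operatorname{sgn}(m_j-\bar\rho_j)$ and $\frac12\operatorname{sgn}\xi_j$, centered under $\rho$ and $q_\star$ respectively. The density $1+\theta\chi$ defines a coupling of $\rho$ and $q_\star$. By independence across agents, under this coupling
$$\mathbb E[m^\top g(x)]=-\bar\rho^\top H(x)+\frac14\,\mathbb E|\xi_j|\int|m_j-\bar\rho_j|\,d\rho.$$
This is at most $D_x(\rho)$, because $m^\top g\le h(m)+h^*(g)$. Integrate against a profile attaining $\sigma$. ∎

**Corollary 1** (Predictable classes)**.** *Let Assumptions 1–4 hold with $u=0$. Suppose $H$ is continuous on $K$ and $K\cap\mathcal X_\star=\emptyset$. For each $c\in(0,1)$ there is $J>0$ such that, for all large $t$ and all causal networks in $\Sigma$,*
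$$\mathbb P\Big(\exists x\in K:\ \frac{p_{i,t}(x)}{p_{i,t}(x_\star)}\ge e^{-c\alpha\delta|H(x)|_1t}\Big)\le e^{-Jt}.\tag{13}$$
*Moreover,*
$$I(a)=\inf_{\mu,\ x\in K}\ \sup_{0<b<\beta}\Big\{a(x)b-\sum_{j=1}^n\int\log\mathbb Ee^{bv_jg_j(x)}\,\mu(dv)\Big\}.\tag{14}$$
*Here $\mu$ ranges over the limit points of $t^{-1}\sum_{k\le t}\langle\phi(k)\rangle$ along deterministic sequences in $\Sigma$, which may vary with $t$.*

*Proof.* We have $\sigma=0$. Letting $M\to\infty$ in (11) gives $d(x)\le-\delta|H(x)|_1$, so Theorem 1 yields (13).

The Wasserstein distance between $\rho_k$ and $\langle\phi(k)\rangle$ is at most $S(\rho_k)+|\bar\rho_k-\phi(k)|_1$. By (12), its average over $k\le t$ tends to zero in mean, uniformly over schedules. Every profile is therefore a limit point of the measures $\Pi_t$ of deterministic schedules. Conversely, every such limit point is a profile. Now (6) gives (14). ∎

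**Remark 2.** *When $\Sigma$ and $K$ are singletons, (13) is the bound of [13, Theorem 1], with finite divergences in place of finite mgfs. We keep the factor $\alpha$, which appears in the proof there but not in the statement. The bound $\eta$ is implicit in the contraction lemma quoted there. Under the mgf assumption of [13] and positive priors, Theorem 1 shows that (14) is the exact exponent at all but countably many thresholds.*

**Corollary 2** (Necessity of predictability)**.** *Let $\Sigma$ satisfy Assumption 1, use countably many matrices, and have $u>0$. Suppose that along a line $x_\epsilon=x_\star+\epsilon v$, each $g_j(x_\epsilon)/\epsilon$ converges in $L^1$, as $\epsilon\to0$ from both sides, to a score that is not almost surely zero. Suppose Assumptions 3–5 hold with $K=\{x_\epsilon\}$ for small $\epsilon$. Then, for each small $\epsilon\ne0$, we have $x_\epsilon\notin\mathcal X_\star$, and there are $a>0$ and a causal network in $\Sigma$ with*
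$$\limsup_{t\to\infty}\frac1t\log\mathbb P\Big(\frac{p_{i,t}(x_\epsilon)}{p_{i,t}(x_\star)}\ge e^{\alpha at}\Big)=0.$$

*Proof.* Since $H_j\ge0$ for both signs of $\epsilon$, each score has mean zero. Thus $H(x_\epsilon)=o(\epsilon)$, while each $\mathbb E|\xi_j|$ has exact order $|\epsilon|$. In particular, $x_\epsilon\notin\mathcal X_\star$. Proposition 1 gives $\sigma>0$ and then $d(x_\epsilon)>0$ for small $\epsilon\ne0$. Apply Remark 1 with $0<a<d(x_\epsilon)$. ∎

A pointwise bound does not control a mode, whose location depends on the data. The uniform bound does.

**Corollary 3** (Modes)**.** *Let $\mathcal X$ be compact, and let Assumptions 1–4 hold with $K=\mathcal X$. Let $\mathcal N$ be an open set containing $\{x:d(x)\ge0\}$. The probability that $p_{i,t}$ has a global mode outside $\mathcal N$ decays exponentially, and almost surely all global modes eventually lie in $\mathcal N$. If $u=0$, then $\{x:d(x)\ge0\}=\mathcal X_\star$.*

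*Proof.* A global mode $x$ satisfies $r_{i,t}(x)\ge0$. Apply Theorem 1 on $\mathcal X\setminus\mathcal N$ with $a=0$, and then the Borel–Cantelli lemma. The last claim follows from (11). ∎

## V. Evaluation

This section evaluates (7) for a link with a packet-loss budget. Two agents with Gaussian priors observe $z_{j,t}\sim\mathcal N(x_\star,1)$. At even times they average with equal weights. At odd times the message from agent 2 may be lost, so the matrix is one of
$$\begin{bmatrix}1/2&1/2\\1/2&1/2\end{bmatrix},\qquad\begin{bmatrix}1&0\\1/2&1/2\end{bmatrix}.$$
Fix $p\in(0,1]$. The class $\Sigma$ allows at most $pl$ losses among the first $l$ odd times, for every $l$. Assumption 1 holds with $C=2$, and Assumptions 3–5 hold on every compact set.

*Profiles:* We have $\phi(k)=v_1=(3/4,1/4)^\top$ if a loss occurs at time $k+1$, and $\phi(k)=v_0=(1/2,1/2)^\top$ otherwise. Hence $m_k=\phi(k)$. For odd $k$, $\rho_k=\langle v_0\rangle$. For even $k$, $\rho_k$ is one of the laws
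$$\rho^\pi=(1-\pi)\langle v_0\rangle+\pi\langle v_1\rangle.$$
By the martingale law of large numbers, the mean of $\pi$ over even times is at most $p$ in every profile.

Conversely, propose losses independently with probability $\pi<p$, and skip any that would exceed the budget. Almost surely only finitely many are skipped, so this realizes the profile with constant $\pi$. Closedness of $\mathcal T$ adds $\pi=p$. Since $\Lambda$ and $D$ are concave in $\rho$, these constant profiles suffice in (7).

*Drift and exponent:* Let $y=x-x_\star\ne0$. The variables
$$v_0^\top g\sim\mathcal N(-y^2/2,\ y^2/2),\qquad(v_1-v_0)^\top g\sim\mathcal N(0,\ y^2/8)$$
are independent. As in (6), only the values of $h$ on the support of $\rho^\pi$ matter, so (4) and (5) become scalar minimizations. With $\Phi$ the standard normal distribution function,
$$d(x)=-\frac{y^2}{2}+\frac{|y|}{4\sqrt2}\,\Phi'\big(\Phi^{-1}(\min\{p,1/2\})\big).$$
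For $K=\{x\}$,
$$I(a)=\min_{0\le\pi\le p}\ \sup_{b>0}\Big\{ab+\frac{by^2}{2}-\frac{b^2y^2}{4}-\frac12\,\omega\Big(\frac{b|y|}{\sqrt8},\pi\Big)\Big\},$$
where
$$\omega(s,\pi)=\inf_{\theta\in\mathbb R}\Big\{\pi\theta+\log\big[\Phi(\theta/s)+e^{s^2/2-\theta}\,\Phi(s-\theta/s)\big]\Big\}.$$

Each prescribed sequence in this class has drift $-y^2/2$ and rejects every false value exponentially. When the losses may depend on the readings, exponential rejection holds for
$$|y|>\frac{\Phi'\big(\Phi^{-1}(\min\{p,1/2\})\big)}{2\sqrt2},$$
and it fails for some causal network at every strictly smaller $|y|>0$. This radius is about $0.036$ for $p=0.05$, and equals $1/(4\sqrt\pi)\approx0.141$ for $p\ge1/2$.

## VI. Conclusion

This paper bounds the error probability of distributed Bayesian estimation, uniformly over compact parameter sets, when uniformly connected weights react causally to the observations. The bound needs an envelope condition. With finite mgfs and positive priors, it gives the exact worst-case exponent at all but countably many thresholds. The exponent is a worst case over a class of networks, so a particular random network in the class may do better. We have computed the profiles for predictable classes and for a loss budget. Computing them efficiently for general classes remains open.
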